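# Stationary Equilibria of Competitive Relay Selection Have Price of Anarchy $\Theta(N^{4/7})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ forwarders must acquire one relay from a Poisson stream. A relay offers different, possibly correlated, rewards to different forwarders, and is lost unless it is taken on arrival. A forwarder pays its delay plus the shortfall of its reward from the best possible one. Naveen, Altman and Kumar described the stationary equilibria of this game for two forwarders and compared them numerically with cooperation. We determine the order of the worst-case loss for any number of forwarders.

When contention is resolved at random, every stationary equilibrium costs $O(N^{4/7})$ times the offline optimum. This holds for every finitely supported reward law, with complete observations or with private rewards that are independent given the relay's location. The exponent is exact: we construct completely observable instances with an equilibrium that costs $\Omega(N^{4/7})$ times as much as a simple cooperative policy.

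When contention is instead resolved by a fixed priority order, every equilibrium in which forwarders ignore those ranked below them costs at most $16$ times the offline optimum. Such an equilibrium always exists in threshold policies.

## I. Introduction

Several nodes may be waiting for resources that appear one at a time and cannot be reserved. A node that expects to lose the good resources to its competitors will settle for a poor one. This paper asks how much such behavior can cost.

***The Relay Selection Context:*** In a sleep-wake cycling network, a node holding a packet waits for neighbors to wake up. It trades its delay against the quality of the next hop. Naveen, Altman and Kumar [1] modeled two such forwarders sharing a stream of relays as a stochastic game. They characterized its stationary equilibria and used the cooperative Pareto boundary as a numerical benchmark. They expected their conclusions on performance to extend to more forwarders, but gave no efficiency bound.

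Their analysis rests on the fact that a forwarder is never hurt by the departure of its competitor [1, Lemma 2]. With many forwarders this fails. A forwarder may then bid for a relay only because another one bids for it, and a small group can credibly threaten a much larger one. Such threats are limited, because those who carry them out also pay for waiting. We find the resulting limit up to a constant factor.

***Outline and Contributions:*** Section II gives the model and Section III discusses earlier work. Our results concern one hop and stationary, possibly mixed, equilibria.

- Under random contention with any positive weights, every equilibrium costs $O(N^{4/7})$ times the offline optimum. This covers both observation models of [1] (Theorem 1, Section IV).
- Under uniform contention and complete observations, some equilibria cost $\Omega(N^{4/7})$ times the optimum (Theorem 2, Section V). The reward law is built for this purpose and is not a geographical one.
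- Under a fixed priority order, the ratio is at most $16$ whenever forwarders ignore those ranked below them (Theorem 3, Section VI).

Section VII concludes. The proofs of the lemmas are in the appendices.

## II. System Model

The forwarders are $1,\dots,N$. A relay has a *type* $\omega=(\ell,X_1,\dots,X_N)$ from a finite set. Relays of type $\omega$ arrive as a Poisson process of rate $\mu(\omega)$, independently across types. Here $\ell$ is the relay's *location*, and $X_i\in[0,\infty]$ is the *penalty* that $i$ pays for using it. Each $X_i$ is finite with positive probability.

With the rewards $R_i$ and multipliers $\eta_i$ of [1], take $X_i=\eta_i(r_i^{\max}-R_i)$, where $r_i^{\max}$ is the largest possible reward of $i$. This adds a constant to each forwarder's cost. It preserves the equilibria and makes costs positive.

Forwarder $i$ observes $\ell$ and $X_i$. As in the partially observable model of [1], we assume that $X_1,\dots,X_N$ are independent given $\ell$. The completely observable model is the case in which $\ell$ determines all the penalties. It allows any joint law.

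***Actions and Consequences:*** At each arrival, every remaining forwarder either *bids* for the relay (the action "stop" of [1]) or continues. A relay with at least one bid is *claimed*. One bidder receives it and leaves. Unclaimed relays disappear. We consider two ways to choose the winner.

- *Random contention:* bidder $i$ wins with probability proportional to a fixed weight $\nu_i>0$. Contention is *uniform* if the weights are equal.
- *Priority:* the bidder with the smallest index wins.

***System State and Forwarding Policy:*** The state is the set $S$ of remaining forwarders, and everyone observes it. A stationary policy of $i$ maps $(S,\ell,X_i)$ to a bidding probability. Given a profile of policies, let $T_i$ be the time at which $i$ leaves. Let $V_i(S)$ be the mean of $T_i$ plus the penalty paid, starting from $S$. Let $\lambda(S)$ be the rate of claimed relays in state $S$.

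**Definition 1.** A stationary profile is a *Nash equilibrium profile* (NEP) if no forwarder $i$ can lower $V_i(S)$, for any $S$, by changing its own policy.

For $N=2$ this is the equilibrium notion of [1], with mixing allowed.

Let $Y_i$ be the cost-to-go of $i$ just after an arrival in state $S$. It equals $X_i$ if $i$ wins, $V_i(S-k)$ if $k\ne i$ wins, and $V_i(S)$ if nobody bids. Conditioning on the first arrival gives

$$\sum_\omega\mu(\omega)\,\mathbb E[V_i(S)-Y_i\mid\omega]=1. \tag{1}$$

Equivalently, for every constant $y$, summing over the possible departure events $e$,

$$\lambda(S)\,(V_i(S)-y)=1+\sum_e \operatorname{rate}(e)\,(Y_i(e)-y). \tag{2}$$

Against fixed opponents, $i$ faces a finite stochastic shortest path problem in which never leaving has infinite cost. By [2], a profile with finite costs is therefore an NEP exactly when every action used minimizes the conditional mean of $Y_i$.

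Random contention can be implemented by independent exponential timers of rates $\nu_j$. Call $i$ *pivotal* if its timer beats those of all other bidders. This event has positive probability, and the action of $i$ matters only on it. Hence:

> **Bidding rule.** Compare $X_i$ with the mean cost-to-go of continuing, conditional on $\ell$ and on $i$ being pivotal. Bidding is strictly better if $X_i$ is smaller, and strictly worse if $X_i$ is larger.

That conditional mean is a weighted average of $V_i(S)$ and the values $V_i(S-k)$.

***Problem Formulation:*** An offline planner sees all arrivals in advance. It assigns distinct relays to the forwarders so as to minimize the sum of delays and penalties. Let $c_i$ be the expected cost of $i$ in this assignment, and put

$$\mathrm{OPT}=\sum_i c_i,\qquad \mathrm{EQ}=\sum_i V_i(\{1,\dots,N\}).$$

**Definition 2.** The *price of anarchy* is the supremum of $\mathrm{EQ}/\mathrm{OPT}$ over instances with $N$ forwarders and over their NEPs.

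No cooperative policy costs less than OPT. Our lower bound is proved against an ordinary stationary profile. The results therefore also hold with the cooperative optimum as the benchmark.

## III. Related Work

***Competitive Relay Selection:*** The model is that of [1], extended to $N$ forwarders. With one forwarder it is the classical asset selling problem. Its optimal cost $D_i$ solves

$$\sum_\omega\mu(\omega)(D_i-X_i)^+=1, \tag{3}$$

which is the fixed point equation of [1, Lemma 1].

***Competitive Secretary and Prophet Problems:*** Random and ranked tie-breaking were studied in secretary problems by Immorlica, Kleinberg and Mahdian [3] and by Karlin and Lei [4]. The closest efficiency results are those of Ezra, Feldman and Kupfer [5]. For $k$ agents, they show that equilibria obtain half of the optimal welfare under random tie-breaking, and a $1-O(1/\sqrt k)$ fraction under ranked tie-breaking. Gensbittel, Pizarro and Renault [6] study the prices of anarchy and stability for two players. In these works all agents value an item equally, and the horizon is finite. Here values differ across agents and waiting is costly.

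***Threats in Sequential Games:*** Subgame-perfect play can be very inefficient in sequential auctions [7] and in routing [8]. Our lower bound also borrows the idea of rewarding those who carry out a punishment, from the folk theorem of Fudenberg and Maskin [9]. Here that reward must be delivered by stationary policies, among players who leave after one acquisition.

***Selfish Scheduling:*** The proof of Theorem 3 bounds the total delay from below by a sum of squared busy times. This device comes from the analysis of min-sum scheduling games [10], [11].

To our knowledge, no bound on the price of anarchy of the game in [1] has been published.

## IV. Random Contention: Upper Bound

Fix an NEP under random contention. We begin with some consequences of the bidding rule.

**Lemma 1.** For every state $S$ and every $i\in S$:

(a) $D_i\le V_i(S)\le 2|S|D_i$, and $D_i\le 2c_i$.

(b) Forwarder $i$ bids whenever $X_i<D_i$. Such relays arrive at rate at least $1/D_i$.

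(c) The function $\xi(\omega)=\max_{j\in S}\,(1-X_j/V_j(S))^+$ satisfies $\sum_\omega\mu(\omega)\xi(\omega)\le2\lambda(S)$.

*Proof:* See Appendix A. ∎

The next lemma bounds the future waiting of the forwarders by the *current* rate of claims.

**Lemma 2.** For every $v>0$, play started from $S$ satisfies

$$\sum_{j\in S:\ c_j\le v}\mathbb E\min\{T_j,v\}\le144\,\lambda(S)\,v^2 .$$

*Proof:* See Appendix B. ∎

Now fix $i$, and let $U(n)=\max\{V_i(S): i\in S,\ |S|\le n\}$.

**Lemma 3.** For every integer $k\ge1$,

$$U(2k)-U(k)\le 20736\cdot\mathrm{OPT}\cdot k^{-3/4}.$$

*Proof:* If $U$ grows by $h$ between $k$ and $2k$, and $h$ is large, we find a state with $\lambda(S)=O(k/h)$ from which $k$ forwarders are likely to wait for a time of order $h/\sqrt k$. Lemma 2 then bounds $h$. The details are in Appendix C. ∎

**Theorem 1.** There is an absolute constant $C$ such that every NEP under random contention, with any positive weights, satisfies

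$$V_i(S)\le C\,c_i^{3/7}\,\mathrm{OPT}^{4/7}\qquad\text{for all } S \text{ and } i\in S .$$

In particular, $\mathrm{EQ}\le C\,N^{4/7}\,\mathrm{OPT}$.

*Proof:* Lemma 1 gives $U(k)\le4kc_i$. Summing Lemma 3 over $k,2k,4k,\dots$ gives

$$V_i(S)\le4kc_i+O(\mathrm{OPT}\cdot k^{-3/4}).$$

Take $k=\lceil(\mathrm{OPT}/c_i)^{4/7}\rceil$. For the last claim, concavity gives $\sum_ic_i^{3/7}\le N^{4/7}\mathrm{OPT}^{3/7}$. ∎

*Remark:* The simple policy studied in [1] bids exactly when $X_i\le D_i$. Its worst case is of larger order than that of any equilibrium. Give all forwarders a common relay type of rate $1$ and penalty $0$, and give each a private type of rate $1$ and penalty $2$. The simple policy costs $N(N+1)/2$, while $\mathrm{OPT}\le3N$.

## V. Random Contention: Lower Bound

**Theorem 2.** There is $c>0$ such that, for every sufficiently large $N$, some completely observable instance with uniform contention has an NEP with $\mathrm{EQ}\ge c\,N^{4/7}\,\mathrm{OPT}$. Hence the price of anarchy under uniform contention is $\Theta(N^{4/7})$.

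*Discussion:* We first describe the construction informally. About $t^4$ *guards* threaten about $t^7$ *victims*, one victim at a time. The guards all bid for the current victim's good relay, so that victim accepts a penalty of order $t^4$ at once.

The threat must remain credible if the victim stays. A ladder of intermediate relays ensures that the victim is then always expected to leave within a time of order $t^2$. Afterwards, lotteries among the guards repay them for waiting.

A guard that gains from the victim's departure would not compete against the victim. The guards therefore work in two shifts, and only the resting shift is repaid. A clock, encoded in the state, alternates the shifts.

### A. The Instance

Let $t$ be the largest integer with $2t^7\le N$. Guards come in *pairs*, and pairs form *teams*. Each team has a *scale* $a$.

- There are $4t^3$ *ordinary teams* of scale $a=64t^3$, split equally between *shift* 0 and *shift* 1. Each has $t$ *regular* pairs and one *reserve* pair.
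- There is one *clock team* of scale $a=t^5$, with $2t^2$ pairs.

The other $M$ forwarders are victims, so $t^7\le M\le3t^7$ for large $N$.

For a guard in a team of scale $a$, put $w=7a/4$. We call $w-X_j$ its *reward* and $g_j(S)=w-V_j(S)$ its *gain*. Put

$$\gamma=t^{-8},\qquad r=\gamma\Big(1-\frac1{2N}\Big).$$

The relay classes are listed in Table 1. The rate $\Lambda$ is chosen last and is very large.

| Class | Rate | Users | Penalty |
|---|---|---|---|
| good relay of victim $i$ | $1$ | $i$ | $0$ |
| rung $n$ of victim $i$, for $0\le n<t^2$ | $t^{-2}$ | $i$ | $nt^2/8$ |
| exit of victim $i$ | $\Lambda$ | $i$ | $t^4/8$ |
| team relay, one per team | $1/a$ | the team | $0$ |
| bonus relay, one per regular pair | $1/(4t^4)$ | the pair | $0$ |
| exit of a pair | $\Lambda$ | the pair | $w$ |

*Table 1: Relay classes.*

In addition, a regular guard can use, with reward $r$, all good relays, all rungs, and the team and bonus relays of the *other ordinary teams*. These relays are *foreign* to it. All remaining penalties are infinite. The ordinary team relays have total rate $1/16$, and the bonus relays have total rate $1$.

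The location of a relay consists of its class and a uniform label in $[0,1]$. A joint action taken "with probability $p$" is taken when the label is below $p$. Only finitely many thresholds will be used, so the label can finally be replaced by a finite one.

The notation $O(\cdot)$ and $o(\cdot)$ refers to $t\to\infty$, with absolute constants. We write $x\approx y$ if $|x-y|\le C_N/\Lambda$, where $C_N$ depends only on $N$.

A regular pair left alone with its team and bonus relays has gain

$$G=w-\tfrac32\big(1/a+1/(4t^4)\big)^{-1}=(16+o(1))t^3$$

per member. Put $G^*=G/(2t)=(8+o(1))t^2$.

### B. The Policies

We need the following terms.

- A pair is *intact* if both members remain, and *broken* otherwise.
- A guard whose partner has left is *stranded*, with one exception: in a team with no intact pair, the two lowest-numbered remaining members (or the only one) are not stranded.
- A team is *settled* if it has at most one intact pair. Its members that are not stranded are then its *heirs*.
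- A *tick* is the breaking of a clock pair. The *active* shift is the number of intact clock pairs modulo 2. The other shift is *resting*.

Define

$$z(S)=t^4-\#\{\text{broken regular pairs}\}-t^2\,\#\{\text{broken clock pairs}\}.$$

A state is *armed* if it contains a victim, all reserve pairs are intact, and $z(S)>0$. Otherwise it is *disarmed*. Subsets of a disarmed state are disarmed.

The guards bid as follows, and continue in all other cases.

***All States:*** Every guard bids for its own team relay, and for its own bonus relay if it has one. A stranded guard bids for every relay it can use.

***Disarmed States:*** Consider an unsettled ordinary team with $q$ intact regular pairs. Let $p=\gamma/G$ if the team is active, and $p=1/(2t)$ if it is resting. Both members of each intact regular pair bid for their exit. If the reserve pair is intact, it does so with probability $qp/(1-qp)$.

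If the clock is the only unsettled team, all its intact pairs bid for their exits.

***Armed States:*** The *target* is the lowest-numbered remaining victim. Its *open rung* is its highest rung with penalty at most $z(S)/8$. A relay is *blocked* if all intact active regular pairs that can use it bid for it. The following relays are blocked:

- the target's good relay, and its rungs other than the open one;
- all ordinary team relays;
- all bonus relays, except that the bonus relay of an intact active pair $P$ is left unblocked with probability $\varphi_P(S)$.

The intact clock pairs also bid for their exits with a common probability $\chi(S)$. If $S$ contains a stranded guard, we set $\chi$ and all $\varphi_P$ to zero. Otherwise they are chosen in Lemma 5.

Each shift starts with $2t^4$ regular pairs. In an armed state, every blocked relay therefore has at least $t^4$ bidders.

***The Victims:*** Their actions are chosen by induction on $|S|$. Suppose that play in the proper subsets of $S$ and the guards' actions in $S$ are fixed. Let each victim bid for its good relay, which is always optimal. Then $\lambda(S)\ge1$, so the costs in $S$ are continuous in the victims' other bidding probabilities. Kakutani's theorem gives probabilities that all obey the bidding rule.

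### C. Verifying the Equilibrium

The next two lemmas hold when $t$ is large and $\Lambda$ is sufficiently large given $N$.

**Lemma 4.** Whatever the victims' actions and the values of $\chi$ and $\varphi_P$:

(a) In a disarmed state:

- A member of an intact regular pair whose team's reserve pair is intact has gain $\approx\gamma$ if active, and $\approx G^*$ if resting.
- A member of an intact reserve or clock pair has gain at least $t^3/9$.
- Every other guard that is not stranded has gain at least $t^2$.

(b) In every state, a stranded guard has gain $g\approx0$, with $g<0$.

*Proof:* See Appendix D. ∎

**Lemma 5.** The probabilities $\chi$ and $\varphi_P$ can be chosen so that, in every armed state $S$:

(a) Ticks occur at rate at most $1/(4t^2)$.

(b) The target's cost exceeds $z(S)/8$.

(c) Members of intact active regular pairs have gain $\approx\gamma$.

(d) For some $\Delta(S)\in[4t^2,9t^2]$, members of intact resting regular pairs have gain $\Delta(S)+O(t^{-2})$. The gains of two such partners differ by $\approx0$.

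(e) Members of intact reserve and clock pairs have gain at least $t^2$.

*Proof:* See Appendix E. ∎

*Proof of Theorem 2:* The victims obey the bidding rule by construction. We check that each guard strictly prefers its prescribed action. By Lemmas 4 and 5, for large $\Lambda$, every guard that is not stranded has gain greater than $r>0$.

1. *Own team or bonus relay.* The penalty is zero and every continuation cost is positive. Bidding is better.

2. *A stranded guard, at its exit or at a foreign relay.* No heir of its team bids for this relay. If it continues, it stays stranded and has negative gain. The reward is nonnegative, so bidding is better.

3. *A guard that is not stranded and is told to continue.* Its partner does not bid. So it remains unstranded whoever wins, and its gain exceeds $r$. The reward is at most $r$, so continuing is better.

4. *An intact pair told to bid for its exit.* Its team has another intact pair. A member that continues is therefore stranded by its partner's departure, and has negative gain. The reward is $0$, so bidding is better.

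5. *A member of an intact active pair, at a blocked foreign relay.* Suppose it continues. Conditional on its being pivotal, the winner is uniform among the other bidders. With probability at least $1/N$ the winner is its partner, and its gain becomes negative. No bidder belongs to the clock or to its own reserve pair, so every other winner leaves it with gain $\approx\gamma$. Since $\gamma(1-1/N)<r$, bidding is better for large $\Lambda$.

The profile is thus an NEP.

While all guards and some victim remain, the state is armed and $z=t^4$. By Lemma 5(b) the target takes its exit. Hence, with probability $\approx1$, all victims leave through their exits before any guard leaves. This gives $\mathrm{EQ}\ge Mt^4/9\ge t^{11}/9$.

For comparison, let each victim bid only for its good relay, and each guard only for its exit. The total cost is at most

$$M+8t^3(t+1)\big(112t^3+2/\Lambda\big)+4t^2\big(7t^5/4+2/\Lambda\big)=O(t^7).$$

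The ratio is $\Omega(t^4)=\Omega(N^{4/7})$. ∎

*Remark (robustness):* The proof survives raising each finite penalty by any amount in $[0,\Lambda^{-2}]$. The relation $\approx$ absorbs the changes in value. The strict inequalities used have margins of order at least $1/\Lambda$ for fixed $N$; see (5) and (6) in the appendices. The finite label set is chosen after the perturbation.

## VI. Priority Case

Call an NEP under priority *ranked* if the policy of each $i$ depends on $S$ only through $S\cap\{1,\dots,i\}$.

A ranked NEP always exists. Given ranked policies for $1,\dots,i-1$, these forwarders evolve without regard to the others. Forwarder $i$ then faces a stopping problem that does not involve $i+1,\dots,N$. It is optimal to bid exactly when $X_i\le V_i(S)$.

**Theorem 3.** Under priority, every ranked NEP satisfies $\mathrm{EQ}\le16\,\mathrm{OPT}$.

*Proof:* Let $\alpha(u,\omega)\in[0,1]$ be the equilibrium probability that a relay of type $\omega$ arriving at time $u$ is claimed. Put $b(\omega)=\int_0^\infty\alpha(u,\omega)\,du$. Then

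$$\mathrm{EQ}\ge\sum_i\mathbb ET_i=\sum_\omega\mu(\omega)\int_0^\infty u\,\alpha(u,\omega)\,du\ge\frac12\sum_\omega\mu(\omega)b(\omega)^2 .$$

Write $V_i$ for the initial cost of $i$, and put $y_i=6V_i/7$. Let $i$ deviate by bidding exactly when $X_i\le V_i/7$. The deviation cannot help, so its delay $T'$ has mean at least $y_i$.

The deviation does not affect forwarders $1,\dots,i-1$. If $i$ bids for type $\omega$, it therefore acquires that type with probability at least $\mu(\omega)(\mathbb ET'-b(\omega))^+$. These probabilities sum to at most one. So the function

$$f_i(\omega)=\mathbf 1\{X_i\le V_i/7\}\,(y_i-b(\omega))^+$$

satisfies $\sum_\omega\mu f_i\le1$, and hence $\sum_\omega\mu f_i^2\le y_i$. Moreover, every type satisfies

$$y_i\le6X_i+b(\omega)+f_i(\omega). \tag{4}$$

Let $f\ge0$ and $\kappa>0$. The sum of $f$ over any set of relays is at most $\kappa$ times the sum of their arrival times, plus $\sum(f(\omega)-\kappa W)^+$. The last sum runs over all relays, with $W$ the arrival time. Its mean is $\sum_\omega\mu f^2/(2\kappa)$.

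Evaluate (4) at the relay that the offline planner gives to $i$, and sum over $i$. Apply the preceding bound to $b$ with $\kappa=4$, and to each $f_i$ with $\kappa=2$. We obtain

$$\sum_iy_i\le6\,\mathrm{OPT}+\frac{\mathrm{EQ}}4+\frac14\sum_iy_i .$$

Since $\sum_iy_i=6\,\mathrm{EQ}/7$, this gives $\mathrm{EQ}\le\frac{168}{11}\mathrm{OPT}$. ∎

**Corollary 1.** The instance in Theorem 2 can be chosen so that, under every priority order, *every* NEP has $\mathrm{EQ}\le16\,\mathrm{OPT}$.

*Proof:* Perturb the finite penalties independently and uniformly, as in the robustness remark, with one parameter per forwarder and class. Fix an order, and fix deterministic label-independent ranked policies for the forwarders above $i$.

As a function of one of its penalties $x$, the optimal cost $V_i(S)$ is a minimum of finitely many affine functions with positive intercepts. So $V_i(S)=x$ for only finitely many $x$. There are finitely many orders, policies and states, so almost surely no such tie occurs.

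Without ties, induction on $i$ shows that every NEP prescribes the ranked threshold action wherever $i$ has a chance of winning. Every NEP thus has the same cost as a ranked one. ∎

## VII. Conclusion

With a fresh uniform lottery at each relay, the price of anarchy of stationary competitive relay selection is $\Theta(N^{4/7})$. With a fixed priority order, ranked equilibria are within a constant factor of the offline optimum. The order may be drawn uniformly at random once, which treats the forwarders symmetrically in advance.

We have not optimized the constants. The efficiency of the best equilibrium under random contention remains open, as do the cases of history-dependent policies and of several hops.

## Appendix A: Proof of Lemma 1

*Parts (a) and (b).* By (3) and Wald's identity, the sum of $(D_i-X_i)^+$ over the relays arriving up to $T_i$ has mean $\mathbb ET_i$. The sum includes the relay that $i$ acquires. Hence $V_i(S)\ge D_i$ in every state, and by the bidding rule $i$ bids whenever $X_i<D_i$. Since $(D_i-X_i)^+\le D_i$, equation (3) shows that these relays have rate at least $1/D_i$.

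If $i$ bids for exactly these relays, each of them removes some forwarder. Thus $V_i(S)\le|S|D_i+D_i\le2|S|D_i$.

The expected number of relays whose arrival time plus $X_i$ is at most $y$ equals $\sum_\omega\mu(\omega)(y-X_i)^+$. By convexity this is at most $y/D_i$ for $0\le y\le D_i$. Therefore

$$c_i\ge\int_0^{D_i}(1-y/D_i)\,dy=D_i/2 .$$

*Part (c).* Let $\pi(\ell)$ be the probability that a relay at location $\ell$ is claimed in state $S$. By conditional independence, whatever the value of $X_j$, the probability that nobody other than $j$ bids is at least $1-\pi(\ell)$. If $j$ continues, the bidding rule therefore gives $X_j\ge(1-\pi(\ell))V_j(S)$.

So $\xi\le\pi(\ell)$ on an unclaimed relay, and $\xi\le1$ on a claimed one. Each of the two cases contributes at most $\lambda(S)$. ∎

## Appendix B: Proof of Lemma 2

Write $\lambda=\lambda(S)$, and keep the function $\xi$ of Lemma 1 fixed at the initial state $S$. Split $\{j\in S:c_j\le v\}$ into the set $A_1$ where $V_j(S)>4v$ and the set $A_0$ where $V_j(S)\le4v$.

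Each $j\in A_1$ has offline cost at most $2v$ with probability at least $1/2$. In that event its offline relay arrives by time $2v$ and has $\xi\ge1/2$. These relays are distinct. The sum of $\xi$ over all arrivals by time $2v$ has mean at most $4\lambda v$. Hence $|A_1|\le16\lambda v$, and $A_1$ contributes at most $16\lambda v^2$.

For $j\in A_0$, let $\omega_j$ be the type it acquires in equilibrium. Then

$$\mathbb ET_j=\mathbb E[V_j(S)-X_j(\omega_j)]\le4v\,\mathbb E\,\xi(\omega_j).$$

Treat acquisitions before and after time $8v$ separately, using $\xi\le1$ for the latter:

$$\sum_{A_0}\mathbb ET_j\le4v\Big(16\lambda v+\sum_{A_0}\mathbb P(T_j>8v)\Big)\le64\lambda v^2+\frac12\sum_{A_0}\mathbb ET_j .$$

So $A_0$ contributes at most $128\lambda v^2$. ∎

## Appendix C: Proof of Lemma 3

Put

$$h=U(2k)-U(k),\qquad v=\frac{2\,\mathrm{OPT}}k,\qquad\delta=\frac h{8\sqrt k}.$$

We must show that $h\le10368\,vk^{1/4}$, so we may assume $h>6v$.

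Let $F(x)$ be the rate of relays with $X_i\le x$. For $k<n\le2k$, put

$$d_n=U(n)-U(n-1),\qquad f_n=F(U(n))-F(U(n)-\delta).$$

If $d_n>0$, choose a state $S_n$ of size $n$ with $V_i(S_n)=U(n)$. From $S_n$ onward, all costs-to-go of $i$ are at most $U(n)$. By the bidding rule, so are all penalties for which $i$ bids.

***Step 1: Bounds on one increment.*** Suppose that, for a single arrival in $S_n$, forwarder $i$ bids exactly when $X_i\le U(n-1)$. Then $U(n)-Y_i$ is at least $d_n$ if the relay is claimed, and zero otherwise. This change cannot increase the left side of (1). Hence

- $F(U(n-1))\le1/d_n$;
- the rate of relays for which some other forwarder bids in $S_n$ is at most $1/d_n$.

The set $S_n-i$ has at least $k$ members, so one of them has $c_j\le\mathrm{OPT}/k$. Lemma 1 now gives $d_n\le D_j\le v$.

***Step 2: Choosing a state.*** Call $n$ *long* if $d_n\ge h/(2k)$. The long increments sum to at least $h/2$. We claim that some long $n$ satisfies

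$$U(n)\ge U(k)+\delta\qquad\text{and}\qquad f_n\le1/\delta .$$

Suppose not. Let $n_1$ be the first long index with $U(n_1)\ge U(k)+\delta$. It exists because $\delta<h/2$. Let $n_{l+1}$ be the first long index with $U(n_{l+1})\ge U(n_l)+\delta$, and let $n_m$ be the last index so obtained. By assumption, $f_{n_l}>1/\delta$ for every $l$.

For $n>n_1$ we have $F(U(n-1))>1/\delta$, so $d_n<\delta$ by Step 1. Also $d_{n_1}\le v$. The selected indices leave $m+1$ gaps, and the long increments in each gap sum to less than $\delta$. Therefore

$$h/2\le v+2m\delta .$$

The intervals $(U(n_l)-\delta,U(n_l)]$ are disjoint. By Step 1,

$$(m-1)/\delta\le F(U(n_m-1))\le2k/h .$$

Combining the two displays,

$$h/2\le v+2\delta+4k\delta^2/h\le v+5h/16 .$$

This contradicts $h>6v$. Fix $n$ as in the claim.

***Step 3: Few relays are claimed in $S_n$.*** Other forwarders win at rate at most $1/d_n$. Since $V_i(S_n)-Y_i\ge0$ always, (1) shows that $i$ wins with a penalty of at most $U(n)-\delta$ at rate at most $1/\delta$. Its remaining wins have rate at most $f_n$. Thus

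$$\lambda(S_n)\le2k/h+2/\delta\le18k/h .$$

***Step 4: Many forwarders wait.*** Run the equilibrium from $S_n$ until time $\theta=\delta/4$. Let $Y$ be the penalty paid by $i$ if it has left, and its current cost-to-go otherwise. Then

$$U(n)-Y\ge0,\qquad\mathbb E[U(n)-Y]=\mathbb E\min\{T_i,\theta\}\le\theta .$$

By Markov's inequality, $\mathbb P(Y\le U(n)-\delta)\le1/4$. The probability that $i$ has left with a larger penalty is at most $\theta f_n\le1/4$.

So with probability at least $1/2$, forwarder $i$ remains and $Y>U(n)-\delta\ge U(k)$. By the definition of $U(k)$, more than $k$ forwarders then remain. Fewer than $k/2$ forwarders have $c_j>v$. Lemma 2 and Step 3 give

$$\frac k4\min\Big\{\frac h{32\sqrt k},\,v\Big\}\le144\cdot\frac{18k}h\,v^2 .$$

Hence $h\le576\,vk^{1/4}$ or $h\le10368\,v$. Either bound suffices. ∎

## Appendix D: Proof of Lemma 4

Every guard bids for its team relay, so its expected delay is at most $Na$. Gains are therefore bounded independently of $\Lambda$. A stranded guard leaves through its exit with probability $\approx1$, after a mean time $\approx0$. So its gain is $\approx0$.

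*Part (a).* In a disarmed state with a stranded guard or an unsettled team, guards take exits at rate at least $\Lambda$. With probability $\approx1$, all teams settle and all stranded guards leave before any relay other than an exit arrives. This takes a mean time $\approx0$. On this event no tick occurs until the ordinary teams are settled, so their parameters $p$ do not change while they settle.

From then on, the heirs have their own team and bonus relays to themselves. An intact regular pair has gain $G$ per member. Any two heirs have gain $(1+o(1))a/4$ each, and a single heir has gain $(1+o(1))3a/4$.

It remains to find which pair survives. In the clock team, and in an ordinary team whose reserve pair is broken, the survivor is uniform among the intact pairs.

Suppose the reserve pair and $q\ge1$ regular pairs are intact, and put $\beta=qp/(1-qp)$. By induction on $q$, a given regular pair survives with probability

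$$\frac{(q-1)p+\beta/q}{q+\beta}=p .$$

Its gain is thus $\approx pG$, which is $\gamma$ or $G^*$. The reserve pair survives with probability $1-qp\ge1/2$. A clock pair survives with probability at least $1/(2t^2)$. A regular pair whose reserve pair is broken survives with probability at least $1/t$. The stated bounds follow.

*Part (b).* We use induction on $|S|$. For a stranded guard $j$, equation (2) expresses $\lambda(S)g_j(S)$ as $-1$ plus a sum of rates times resulting gains. Its team has at least three members. The positive terms are as follows.

- Winning the team relay contributes at most $w/(3a)=7/12$.
- Winning a bonus or foreign relay contributes at most $28/t+(2M+2)r=o(1)$.
- Guard $j$ can cease to be stranded only when an heir of its team leaves. Heirs bid only for their team and bonus relays, so this has rate at most $(2/3+o(1))/a$. The new state is disarmed and the team has two heirs. By the proof of (a), the contribution is at most $1/6+o(1)$.

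Its exit has reward zero. Every other departure leaves it stranded, with negative gain by induction. Hence

$$\lambda(S)\,g_j(S)\le-\tfrac14+o(1)<0 . \tag{5}$$

∎

## Appendix E: Proof of Lemma 5

We use induction on $|S|$. For a disarmed state with all reserve pairs intact, put $\Delta=G^*$. By Lemma 4, statements (c) and (d) hold there too. Now let $S$ be armed.

***Step 1: Choice of $\chi$ and $\varphi_P$, and parts (a) and (c).*** First suppose that $S$ contains a stranded guard. Ticks then come only from the clock's team relay, at rate at most $t^{-5}$. With probability $\approx1$, the next departure is that of a stranded guard or a victim. It occurs after a mean time $\approx0$, and (c) follows by induction.

Now suppose that $S$ has no stranded guard. The target's optimal actions at blocked relays depend only on costs in proper subsets of $S$, so fix these first.

Let $\bar\Delta\in[4t^2,9t^2]$ be the average of $\Delta(S-k)$ over the clock members $k$. Choose $\chi$ so that the tick rate is

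$$\psi=(1-t^{-2})/\bar\Delta .$$

This is possible because $\psi>t^{-5}$ and $\Lambda$ is large. It gives (a). The departing clock member is uniform.

Let $j$ belong to an intact active regular pair $P$. Call a departure *special* if it is a tick, or if the departing guard belongs to $P$ or to the reserve pair of $j$'s team. Define

$$H_j=-1+\sum_{e\text{ special}}\operatorname{rate}(e)\,\big(\text{gain of }j\text{ after }e-\gamma\big),$$

where the gain after $j$'s own departure is its reward. The contributions are as follows.

- A tick makes $P$ resting. By (d) in smaller states, ticks contribute $1-t^{-2}+O(t^{-4})$.
- The team relay and the blocked bonus relay of $j$ cause special departures at rate $O(t^{-7})$. Gains are $O(t^3)$, so these contribute $O(t^{-4})$.
- Blocked foreign relays contribute $O(t^{-4}\gamma)$.
- The unblocked bonus relay of $P$ contributes $\varphi_P\,(w/2+O(\gamma))/(4t^4)=(14+o(1))\varphi_P/t$.

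Thus, uniformly in all the probabilities $\varphi$,

$$H_j=-t^{-2}+O(t^{-4})+(14+o(1))\,\varphi_P/t .$$

The function $H_j$ is continuous in these probabilities. It is negative when $\varphi_P=0$ and positive when $\varphi_P=1$. By the Poincaré–Miranda theorem, we can choose them so that $H_j=0$ for one designated member of every such pair. For its partner $j'$, part (d) in smaller states and Lemma 4 give $H_{j'}\approx0$.

Every other departure leaves $P$ intact and active, with its reserve pair intact. The resulting gain is $\approx\gamma$. Apply (2) with $y=w-\gamma$ and use $\lambda(S)\ge1$. This gives $g_j(S)\approx\gamma$, whatever the victims' remaining actions are.

Now choose those actions as in Section V-B.

***Step 2: Part (b).*** Let $i$ be the target, and apply (2) with $y=z(S)/8$. Forwarder $i$ remains the target in every armed subset that contains it. In those states we use the induction hypothesis, and elsewhere we use $V_i\ge0$. Table 2 lists all the events after which $Y_i$ can be less than $z(S)/8$.

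| Event | Rate at most | Shortfall at most |
|---|---|---|
| a regular pair breaks | $2+1/16+1$ | $1/8$ |
| a tick | $1/(4t^2)$ | $t^2/8$ |
| a reserve pair breaks | $(1/16)(2/t^4)$ | $t^4/8$ |
| $i$ wins a blocked relay | $2/t^4$ | $t^4/8$ |
| $i$ wins the open rung | $t^{-2}$ | $t^2/8$ |

*Table 2: Events that favor the target.*

The products sum to $103/128$. Hence

$$\lambda(S)\,\big(V_i(S)-z(S)/8\big)\ge25/128>0 . \tag{6}$$

***Step 3: The time until disarming.*** Consider play from $S$. The mean time spent in states with a stranded guard is $\approx0$. In the other armed states, the target takes its open rung by (b), and every other victim has its good relay to itself. With $m\ge2$ victims, some victim therefore leaves at rate at least $m-1$. The last victim leaves at rate at least $t^{-2}$.

The mean time until the state is disarmed is thus at most $t^2+\ln M+2=(1+o(1))t^2$. By (a), the probability of a tick by that time is at most $1/4+o(1)$.

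***Step 4: Parts (d) and (e).*** Let $\sigma$ be the first time at which a tick occurs or the state becomes disarmed. Let $Z=\gamma$ if a tick occurs at $\sigma$, and $Z=G^*$ otherwise. Define

$$\Delta(S)=\mathbb E[Z-\sigma].$$

By Step 3, $(5-o(1))t^2\le\Delta(S)\le G^*$. This is within the required range.

Let $j$ belong to an intact resting regular pair. Its gain at $\sigma$ is $\approx Z$, unless its own pair or its team's reserve pair has broken by then. These two pairs bid only for their team and bonus relays, which are blocked. They therefore break at rate $O(t^{-7})$, and the exception has probability $O(t^{-5})$.

When the exception occurs, the gain of $j$ is $O(t^3)$. At that moment, the conditional mean of $Z$ minus the remaining time to $\sigma$ is $O(t^2)$. Hence

$$g_j(S)=\Delta(S)+O(t^{-2}),$$

with a constant that does not grow during the induction.

Partners act identically while their pair is intact. If the pair breaks, each is equally likely to be the winner, and the other has gain $\approx0$. If it is intact at $\sigma$, their gains there differ by $\approx0$, by (c) or Lemma 4. This proves (d).

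Finally, a given intact reserve or clock pair is still intact at disarming with probability at least $2/3$. Its members then have gain at least $t^3/9$. Otherwise their reward or gain is at least $-1$. The mean wait is at most $2t^2$, so (e) holds for large $t$. ∎
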